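# A short proof of convergence for the trajectory-based tropical low-rank method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the tropical method of Akian, Gaubert, Liu and Qi for finite-horizon deterministic optimal control with affine dynamics and compact state and control sets. Their main theorem assumes that the value functions are semiconcave (on a neighborhood of the state set) and that the one-step Bellman problems are strongly concave. It states that the computed trajectories converge to the optimal one, and that the computed lower bounds become exact along it. We deduce this theorem from one elementary estimate comparing two iterations. The proof needs no uniform Lipschitz bound, no uniform convergence, no limiting Bellman equation and no derivative. Strict concavity can replace strong concavity, and concavity alone gives optimality and exactness at every cluster point of the trajectories.

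## I. INTRODUCTION

### A. Motivation and Context

This note concerns the approximation of a discrete-time optimal control problem whose initial state is prescribed. Max-plus, or tropical, methods [2], [3] represent the value function of a maximization problem by a supremum of simple functions. Akian, Gaubert, Liu and Qi [1] take concave quadratics, and add them only along trajectories that are greedy for the current approximation. Their scheme is modeled on stochastic dual dynamic programming (SDDP) [4], [5].

The main result of [1] is Theorem 4.2 there, which asserts convergence to the optimal trajectory and exactness along it. The only proof we know is the one sketched in [1], and it has two stages. The first, [1, Theorem 4.1], follows the analysis of Akian, Chancelier and Tran [6]. It uses uniform Lipschitz bounds, uniform convergence, a subsolution inequality and the stability of maximizers to obtain a Bellman equation along limiting trajectories. The second identifies the limit. It uses the equality of gradients where a semiconvex function touches a semiconcave one from below, followed by first-order optimality conditions.

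Cutting-plane methods also admit a direct analysis, which goes back to Kelley [7]: trial points with a large error must be far apart, so a compact set contains only finitely many of them. Lan [8] developed this argument for multistage problems under the name of *saturation*; see also [9], and [10] for a recent discussion. That analysis uses *optimistic* approximations, for which the error at one time is bounded by the error at the next visited state [8, Proposition 2]. The approximations of [1] are *pessimistic*, since they are lower bounds in a maximization problem. A greedy trajectory can therefore avoid a good region precisely because it is underestimated, and this bound fails.

### B. Contribution

We show that the direct analysis can still be carried out. Move the greedy control a fraction $t$ of the way towards an optimal control. By concavity, the error at the resulting successor state is at least $t$ times the present error. By semiconcavity, it is $O(t^2)$ if an accurate quadratic was previously built nearby. The present error is then $O(t)$.

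This estimate replaces both stages of the proof in [1]. The use of semiconcavity together with concavity in the control comes from [1], and the separation of trial points comes from [7], [8]. We also bound a nonnegative function by adding its value at a reflected point, a classical device related to Glaeser's inequality [11].

Section II fixes the problem and the algorithm. Section III contains the entire proof. Section IV is not needed for that proof. It recovers the auxiliary Theorem 4.1 of [1], derives a rate under strong concavity, and shows that semiconcavity relative to the state set alone would not suffice.

## II. PRELIMINARIES

### A. The discrete optimal control problem

We fix the time step $h$ and write $F,L,T,v_k$ for the objects denoted $F_h,h\ell,T_h,v_k^h$ in [1]. Norms are Euclidean, and $\vee$ is the pointwise maximum.

**Assumption 2.1.**

1. The state set $X\subset\mathbb R^n$ and the control set $U\subset\mathbb R^p$ are nonempty and compact, and $x_0\in X$.
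2. $F(x,u)=Ax+Bu+b$, and $F(X\times U)\subset X$.
3. The rewards $L:\mathbb R^n\times U\to\mathbb R$ and $\phi:\mathbb R^n\to\mathbb R$ are continuous.

The problem is to maximize
$$J=\sum_{k=0}^{K-1}L(x_k,u_k)+\phi(x_K),\qquad x_{k+1}=F(x_k,u_k),\quad u_k\in U .$$
The Bellman operator and the value functions are
$$(T\psi)(x)=\sup_{u\in U}\{L(x,u)+\psi(F(x,u))\},\qquad v_K=\phi,\quad v_k=Tv_{k+1}.$$
Each $v_k$ is continuous on $\mathbb R^n$ because $U$ is compact. Put
$$Q_k(x,u)=L(x,u)+v_{k+1}(F(x,u)),$$
so that $v_k(x)=\max_{u\in U}Q_k(x,u)$. Along any trajectory,
$$v_0(x_0)-J=\sum_{k=0}^{K-1}\big(v_k(x_k)-Q_k(x_k,u_k)\big).$$
Hence the controls are optimal if and only if each $u_k$ maximizes $Q_k(x_k,\cdot)$.

### B. The iterative procedure

The algorithm starts from a trajectory $x^0$ issued from $x_0$ and from continuous lower bounds $\hat v_k^0\le v_k$ on $\mathbb R^n$. It keeps $\hat v_K^m=\phi$ for all $m\ge0$, and alternates two passes.

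*Backward pass.* For $m\ge0$ and $k<K$, it builds a quadratic $w_k^m$ with Hessian $-c_kI$, where $c_k\ge0$ does not depend on $m$, such that
$$w_k^m\le T\hat v_{k+1}^m\ \text{ on }\mathbb R^n,\qquad w_k^m(x_k^m)=(T\hat v_{k+1}^m)(x_k^m).\tag{1}$$
It then sets $\hat v_k^{m+1}=\hat v_k^m\vee w_k^m$.

*Forward pass.* For $m\ge1$, it sets $x_0^m=x_0$ and $x_{k+1}^m=F(x_k^m,u_k^m)$, where $u_k^m\in U$ is greedy:
$$L(x_k^m,u_k^m)+\hat v_{k+1}^m(x_{k+1}^m)=(T\hat v_{k+1}^m)(x_k^m).\tag{2}$$

We recall how [1, Algorithm 1] achieves (1). There, $L(\cdot,u)$ is $\gamma$-semiconvex and $c_k=\gamma+\|A\|^2c_{k+1}$. One picks a control $\tilde u$ attaining $(T\hat v_{k+1}^m)(x_k^m)$, and a basis function $w$ of $\hat v_{k+1}^m$ that is active at $F(x_k^m,\tilde u)$. The function $G=L(\cdot,\tilde u)+w(F(\cdot,\tilde u))$ lies below $T\hat v_{k+1}^m$ and equals it at $x_k^m$. A subgradient at $x_k^m$ of the convex function $G+\frac{c_k}2\|\cdot\|^2$ then gives $w_k^m$.

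Our results hold for any sequences satisfying (1) and (2), so all these choices may be made arbitrarily.

Since $T$ preserves order, induction on $m$ gives $\hat v_k^m\le v_k$. Writing $v_k^*=\sup_m\hat v_k^m$ for the pointwise limit of the approximations, we have
$$w_k^j\le\hat v_k^m\le v_k^*\le v_k\qquad\text{for } j<m.\tag{3}$$

## III. CONVERGENCE TO THE OPTIMAL TRAJECTORY

### A. An estimate between two iterations

**Assumption 3.1.** For $k=0,\dots,K-1$:

1. $v_k$ is semiconcave around $X$: there are $s\ge0$ and $\delta>0$ such that
$$v_k(z+d)+v_k(z-d)\le2v_k(z)+s\|d\|^2\qquad(z\in X,\ \|d\|\le\delta).$$
2. The one-step Bellman problem is concave: $U$ is convex, and $Q_k(x,\cdot)$ is concave on $U$ for every $x\in X$.

The first condition holds whenever $v_k$ is semiconcave on $\mathbb R^n$ or on a neighborhood of $X$. We take the same $s$ and $\delta$ for all $k$, and set
$$D=\operatorname{diam}X,\qquad C=s+\max_kc_k,\qquad\Lambda=2+C(D+1)^2,\qquad t_0=\min\Big\{1,\frac{\delta}{D+1}\Big\}.$$

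We follow the error of each quadratic at the point where it was built,
$$e_k^m=v_k(x_k^m)-w_k^m(x_k^m)\ge0 .$$

This error bounds the loss of the greedy control. By (1), (2) and $\hat v_{k+1}^m\le v_{k+1}$,
$$Q_k(x_k^m,u_k^m)\ \ge\ w_k^m(x_k^m)\ =\ v_k(x_k^m)-e_k^m\qquad(m\ge1).\tag{4}$$

It also bounds the error at nearby points:
$$(v_k-w_k^m)(y)\le2e_k^m+C\|y-x_k^m\|^2\qquad\text{if }\|y-x_k^m\|\le\delta.\tag{5}$$
Indeed, put $g=v_k-w_k^m$, $z=x_k^m$ and $d=y-z$. As $g\ge0$ and $w_k^m$ has Hessian $-c_kI$,
$$g(z+d)\le g(z+d)+g(z-d)\le2g(z)+(s+c_k)\|d\|^2 .$$

**Proposition 3.1.** *Let Assumptions 2.1 and 3.1 hold, and let $0\le k\le K-2$, $0\le j<m$ and $0<t\le t_0$. If*
$$e_{k+1}^j\le t^2\qquad\text{and}\qquad\|x_{k+1}^m-x_{k+1}^j\|\le t,$$
*then $e_k^m\le\Lambda t$.*

*Proof.* Write $x=x_k^m$, let $\bar u$ maximize $Q_k(x,\cdot)$, and set
$$u=(1-t)u_k^m+t\bar u,\qquad y=F(x,u).$$
We have $Q_k(x,\bar u)=w_k^m(x)+e_k^m$, and $Q_k(x,u_k^m)\ge w_k^m(x)$ by (4). Concavity gives
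$$L(x,u)+v_{k+1}(y)\ge w_k^m(x)+t\,e_k^m .$$
On the other hand, (3) and (1) give
$$L(x,u)+w_{k+1}^j(y)\le(T\hat v_{k+1}^m)(x)=w_k^m(x).$$
Subtracting, we obtain
$$t\,e_k^m\le(v_{k+1}-w_{k+1}^j)(y).\tag{6}$$
Since $F$ is affine, $y-x_{k+1}^m=t\big(F(x,\bar u)-x_{k+1}^m\big)$ has norm at most $tD$. Thus $\|y-x_{k+1}^j\|\le(D+1)t\le\delta$. By (5), the right side of (6) is at most $2t^2+C(D+1)^2t^2=\Lambda t^2$. ∎

### B. The convergence result

The following statement contains [1, Theorem 4.2].

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold. Then every cluster point $x^*$ of the sequence of trajectories $(x^m)$ is an optimal trajectory, and*
$$v_k^*(x_k^*)=v_k(x_k^*),\qquad k=0,\dots,K.$$
*If moreover the functions $Q_k(x,\cdot)$, $x\in X$, are strictly concave, in particular if they are strongly concave, then the optimal trajectory is unique and the whole sequence $(x^m)$ converges to it.*

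*Proof.* We first show, by backward induction on $k$, that $e_k^m\to0$ as $m\to\infty$. Since $\hat v_K^m=\phi$, (1) gives $e_{K-1}^m=0$.

Suppose that $e_{k+1}^m\to0$, and fix $t\in(0,t_0]$. After discarding finitely many indices, we have $e_{k+1}^m\le t^2$ for all $m$. By Proposition 3.1, any two remaining indices $j<m$ with $e_k^j,e_k^m>\Lambda t$ satisfy $\|x_{k+1}^m-x_{k+1}^j\|>t$. As $X$ is compact, only finitely many indices have $e_k^m>\Lambda t$. Since $t$ can be arbitrarily small, $e_k^m\to0$.

Now take a subsequence along which $x^m\to x^*$ and, by compactness of $U$, $u_k^m\to u_k^*$ for every $k$. Then $x_{k+1}^*=F(x_k^*,u_k^*)$, and (4) gives $Q_k(x_k^*,u_k^*)\ge v_k(x_k^*)$. So $x^*$ is optimal. For $k<K$ and large $m$ in the subsequence, (3) and (5) give
$$0\le(v_k-v_k^*)(x_k^*)\le(v_k-w_k^m)(x_k^*)\le2e_k^m+C\|x_k^*-x_k^m\|^2\longrightarrow0 .$$
For $k=K$, we have $v_K^*=\phi=v_K$.

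Under strict concavity, each $Q_k(x,\cdot)$ has a single maximizer, so there is a single optimal trajectory from $x_0$. The sequence $(x^m)$ then has only one cluster point in the compact set $X^{K+1}$, and therefore converges. ∎

**Remark 3.1.** Several hypotheses of [1] were not used: convexity of $X$, Lipschitz continuity of the reward and of the initial bounds, the subsolution property of these bounds, and semiconcavity of $\phi$.

**Remark 3.2.** Semiconcavity with a general modulus, in the sense of [12], also suffices. Replace $s\|d\|^2$ in Assumption 3.1 by $\|d\|\,\omega(\|d\|)$, where $\omega$ is nondecreasing and $\omega(0^+)=0$. With $C=\max_kc_k$, the bound of Proposition 3.1 becomes $\Lambda t+(D+1)\,\omega((D+1)t)$. It tends to $0$ with $t$, and the proof of Theorem 3.1 goes through.

## IV. COMPLEMENTS

### A. The limiting approximations

For completeness, we prove the auxiliary result [1, Theorem 4.1], which Section III bypasses. The argument is the standard one; compare [1], [6] and [8, Lemma 2].

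**Proposition 4.1.** *Let Assumption 2.1 hold. Suppose that the $\hat v_k^0$ are Lipschitz on $X$, and that $\hat v_k^0\le T\hat v_{k+1}^0$ on $X$ for $k<K$. Then each $v_k^*$ is Lipschitz on $X$, the convergence $\hat v_k^m\to v_k^*$ is uniform on $X$, and $v_k^*\le Tv_{k+1}^*$ on $X$ for $k<K$. Every convergent subsequence of $(x^m)$, with limit $x^*$, has a further subsequence along which $u_k^m\to u_k^*$ for all $k<K$, where $x_{k+1}^*=F(x_k^*,u_k^*)$ and*
$$v_k^*(x_k^*)=L(x_k^*,u_k^*)+v_{k+1}^*(x_{k+1}^*)=(Tv_{k+1}^*)(x_k^*).\tag{7}$$

*Proof.* Let $\xi=\nabla w_k^m(x_k^m)$. If $\xi\ne0$, evaluating $w_k^m\le v_k$ at $x_k^m+\xi/\|\xi\|$ and using (1) gives
$$\|\xi\|\le\max_{\operatorname{dist}(y,X)\le1}v_k(y)+\frac{c_k}2-\min_XT\hat v_{k+1}^0 .$$
So the $\hat v_k^m$ and their limit share a Lipschitz constant on $X$, and Dini's theorem gives uniform convergence. On $X$, the functions $\hat v_k^0$ and $w_k^m$ all lie below $Tv_{k+1}^*$, hence so does their supremum $v_k^*$.

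For $m\ge1$ and $u\in U$, (1)–(3) give
$$v_k^*(x_k^m)\ge L(x_k^m,u_k^m)+\hat v_{k+1}^m(x_{k+1}^m)\ge L(x_k^m,u)+\hat v_{k+1}^m(F(x_k^m,u)).$$
Extract convergent controls, pass to the limit here and in the dynamics, and maximize over $u$. This yields (7) with $\ge$ in place of both equalities. Equality follows from $v_k^*\le Tv_{k+1}^*$. ∎

### B. A rate under strong concavity

Counting the separated points, as in [8], makes the proof of Theorem 3.1 quantitative.

**Proposition 4.2.** *Let Assumptions 2.1 and 3.1 hold, and let every $Q_k(x,\cdot)$, $x\in X$, be $\mu$-strongly concave for some $\mu>0$. Then*
$$v_0(x_0)-\hat v_0^m(x_0)=O(m^{-2/n}),$$
*with a constant depending on the data, including $K$ and $n$.*

*Proof.* Fix $t\in(0,\frac12]$ with $tD\le\delta/2$ and $8Ct\|B\|^2\le\mu$. In the proof of Proposition 3.1, strong concavity adds to the left side of (6) the term
$$\tfrac\mu2\,t(1-t)\|\bar u-u_k^m\|^2\ \ge\ 2Ct^2\|B\|^2\|\bar u-u_k^m\|^2\ \ge\ 2C\|y-x_{k+1}^m\|^2 .$$
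Let $0<r\le\delta/2$ and $j<m$, and suppose that $e_{k+1}^j\le r^2$ and $\|x_{k+1}^m-x_{k+1}^j\|\le r$. By (5), the right side of (6) is at most $2r^2+2Cr^2+2C\|y-x_{k+1}^m\|^2$. Hence $e_k^m\le\Lambda'r^2$, where $\Lambda'=2(1+C)/t$.

Let $N_k(\varepsilon)$ be the number of indices $m\ge0$ with $e_k^m>\varepsilon$. By comparison of volumes, $X$ contains at most $(1+2D/r)^n$ points at mutual distances greater than $r$. Therefore
$$N_k(\Lambda'r^2)\le N_{k+1}(r^2)+(1+2D/r)^n .$$
Since $N_{K-1}=0$, we get $N_0(\varepsilon)=O(\varepsilon^{-n/2})$ as $\varepsilon\to0$. If $m>N_0(\varepsilon)$, some $j<m$ has $e_0^j\le\varepsilon$, and then $v_0(x_0)-\hat v_0^m(x_0)\le\varepsilon$ by (3). ∎

### C. Semiconcavity at the boundary of the state set

The supporting quadratics in [1] are global, but Theorem 4.2 there does not name the set on which $v_k$ is semiconcave. The following example shows that it cannot be taken to be $X$ alone.

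Take $K=2$, $X=U=[0,1]$, $x_0=0$, and
$$F(x,u)=u,\qquad L(x,u)=2|x|-u^2,\qquad\phi=0,\qquad\gamma=c_k=0 .$$
Then $v_1(x)=2|x|$ and $v_0(x)=2|x|+1$. All value functions are affine on $X$, and both one-step problems are strongly concave. The initial bounds $\hat v_k^0=0$ are Lipschitz and form a subsolution.

Start from the zero trajectory. The greedy control is $0$, and $w_k^m=0$ is an admissible support of $G(x)=2|x|$ at $0$. With this choice the algorithm never moves, and $v_0^*(0)=0$. However, $v_0(0)=1$, and the optimal trajectory is $(0,1,0)$. Assumption 3.1 excludes this example because it also applies across boundary points of $X$.
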